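# MIACE Attainment by Rational Error Feedback: The Complete Range and the Asymptotically Least Order for Positive Cascades with Pure Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MIACE criterion is a weighted norm of the absolute areas of the tracking error and the centered command. For a cascade of $N$ lags $1=\sigma_1\ge\dots\ge\sigma_N>0$ with delay $\delta$, Tomov proved a universal lower bound on it. He showed that a controller containing a delay block can attain the bound exactly when the weight satisfies $\alpha>S-1$, where $S=\delta+\sum\sigma_j$. We prove that a proper rational, internally stabilizing error-feedback controller attains the bound on this whole range. We then determine the least order of such a controller for long delays. For fixed lags it is asymptotic to
$$\kappa_N\,\bigl(e^{\delta}/(\sigma_1\cdots\sigma_N)\bigr)^{1/N}\qquad(\delta\to\infty),$$
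provided that $S/(1+\alpha)\in(0,1)$ stays at distance $e^{-o(\delta)}$ from both endpoints. The constant $\kappa_N$ depends only on $N$. It is given by a variational problem and satisfies $N^2/(2\mathrm e)\le\kappa_N<N^2/\pi$. The lower bound on the order holds for every weight.

## 1 Introduction

A regulator acting through a transport delay must commit itself long before it sees any effect. Holding the command above its final value brings the output in sooner, but a surplus that lasts too long carries the output past the target. A controller with an exact copy of the delay can time this surplus precisely. It is less clear whether a controller with finitely many states can do so, or how many states it would need.

Tomov [10] studies this situation through the Module of Integral Absolute Complex Error (MIACE). For a cascade of real lags with a pure delay, he derives a lower bound valid for all controllers and proves that every response attaining it is monotone. His Theorem 21 shows that the bound is attainable if and only if $\alpha>S-1$. Here $\alpha$ is the effort weight, and $S$ is the sum of the delay and the time constants, in units of the slowest lag.

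The controller in that theorem contains a delay block. The rational controllers in [10] cover small delays: an interval depending on the plant and weight in general, and $\delta\le1/4$ for $N\ge2$ equal lags with $\alpha=2N-1$. There are further PI and filtered PID ranges for one lag. The paper leaves open whether finite order suffices on the whole feasible range, and what order is necessary.

We answer the first question completely and the second asymptotically, for controllers driven by the tracking error. Theorem 3 shows that a rational controller attains the bound whenever any controller does. Theorem 5 shows that, for fixed lags, the least order grows like $e^{\delta/N}$, and identifies the leading constant by a variational problem. Its lower bound holds for all weights. The matching construction requires the optimal command area to stay a subexponential distance from its extreme values $0$ and $1$.

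The growth comes from the two signs required for attainment. Together they force the response to decay at least at the exponential rate of the slowest lag. On the corresponding vertical line in the complex plane, the delay has gain $e^\delta$, so the plant has gain above one up to frequencies of order $e^{\delta/N}$. The controller cannot attenuate this whole band, because the command must be at least its final value from the first instant. A sensitivity integral measures the logarithmic gain that must remain, and the order limits how much of it the controller can accommodate. The matching construction concentrates this gain on a fraction $O(1/\delta)$ of the band and models the delay only there.

Several ingredients are classical. The controller has the internal-model form of Garcia and Morari [4]. The sensitivity integral is Bode's, extended to delayed loops by Freudenberg and Looze [3]. Glover, Lam and Partington [5] determined optimal rates for rational approximation of delay systems, and Mirkin [8] studied approximation of distributed-delay control laws. Those results concern norms and stability, whereas exact attainment needs a pointwise sign for all time.

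Darbha [1] and Taghavian [9] treat monotone tracking for rational plants, and [9] determines the minimum order of a two-parameter controller in that setting. Gülgönül [6] studies monotone PI tuning with dead time, without a sign condition on the command. We know of no earlier order estimate for the present problem.

## 2 Plant, normalization, and the equality conditions

Time is measured in units of the slowest lag, and the plant gain is absorbed into the command. The plant is
$$
P(p)=\frac{e^{-\delta p}}{A(p)},\qquad A(p)=\prod_{j=1}^N(1+\sigma_jp),\qquad 1=\sigma_1\ge\dots\ge\sigma_N>0,\quad \delta\ge0. \tag{1}
$$
A unit step is applied from rest, with zero command prehistory. Table 1 lists the notation.

*Table 1. Notation.*

| Symbol | Meaning |
|---|---|
| $y,\ w$ | Output and command |
| $e=1-y,\ v=w-1$ | Tracking error and centered command |
| $A_e,\ A_u$ | The $L^1(0,\infty)$ norms of $e$ and $v$ |
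| $\mathcal M_\alpha=\sqrt{A_e^2+\alpha A_u^2}$ | MIACE with weight $\alpha>0$ |
| $S=\delta+\sum_j\sigma_j,\ m_\alpha=\sqrt{\alpha/(1+\alpha)}$ | The two factors of the universal bound |
| $U=S/(1+\alpha)$ | Command area at equality |
| $J_v=\int_0^\infty e^tv(t)\,dt$ | Exponential moment |
| $\hat v,\ F_v(p)=1+p\hat v(p)$ | Laplace transform, and the filter with step response $1+v$ |
| $\Omega=(e^\delta/\prod_j\sigma_j)^{1/N}$ | Critical frequency |

A *rational controller* is a proper real rational function $C$ acting by $\hat w=C\hat e$. Its order is its McMillan degree, written $\deg C$. Constants in $O(\cdot)$ and $\lesssim$ may depend on the lags and on parameters declared fixed, but not on $\delta$, $\alpha$ or $C$.

The following facts are contained in Theorems 12 and 20 of [10]. We recall the short proof.

**Proposition 1 (Tomov's equality conditions).**

(a) *If $e,v\in L^1$, then $\mathcal M_\alpha\ge Sm_\alpha$. Equality holds exactly when $e,v\ge0$ almost everywhere and $\int v=U$.*

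(b) *Let $v\ge0$ be locally integrable. Then $e\ge0$ if and only if $J_v\le1$. In that case $e\in L^1$ and $y$ is nondecreasing from $0$ to $1$.*

*Proof.* Letting $p\downarrow0$ in $\hat e=(1-P)/p-P\hat v$ gives $\int e+\int v=S$. Hence $S\le A_e+A_u\le\mathcal M_\alpha/m_\alpha$ by Cauchy–Schwarz. Equality means $e,v\ge0$ and $A_e=\alpha A_u$, which proves (a).

For (b), apply the slowest lag first. Its output is $x=1-e^{-t}\bigl(1-\int_0^te^\tau v\,d\tau\bigr)$. If $J_v\le1$, then $0\le1-x\le e^{-t}$ and $x'=1+v-x\ge0$. The other lags and the delay preserve monotonicity, the limit and integrability of the error.

Conversely, let $h_A(t)\sim ct^ke^{-t}$ be the impulse response of $1/A$. The inequality $e\ge0$ says that $(h_A*v)(t)\le\int_t^\infty h_A$. Divide by the right side and let $t\to\infty$. Fatou's lemma gives $J_v\le1$. ∎

Thus a response attains the bound if and only if
$$
\boxed{v\ge0,\qquad J_v\le1,\qquad \int_0^\infty v\,dt=U.} \tag{2}
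$$

## 3 Rational internal models: attainment on the complete range

### 3.1 The effect of model error on the command

A small model error can destroy the sign of $v$ at large times, where $v$ is itself small. We prevent this by prescribing the slowest mode of $v$ and making the model exact at that mode. Choose $1<\gamma_1<\gamma_2$, let $\Gamma$ be the line $\operatorname{Re}p=-\gamma_2$, and put
$$
\Xi(p)=\frac{p^2(p+\gamma_1)^2}{(p+\gamma_2+2)^4},\qquad G=\frac P\Xi .
$$
A *model* is a function $\tilde P=\Xi\tilde G$, where $\tilde G$ is real, rational and strictly proper, and $G-\tilde G$ is analytic on $\operatorname{Re}p\ge-\gamma_2$. Its error $\Delta=P-\tilde P$ vanishes to second order at $0$ and at $-\gamma_1$.

A *target* $v_0$ is a multiple of $e^{-\gamma_1t}$ plus a real exponential polynomial whose transform is analytic on $\operatorname{Re}p\ge-\gamma_2$.

**Lemma 2 (Realization with a rational model).** *Let $\tilde P$ be a model, $v_0$ a target and $F=F_{v_0}$. Suppose $|F\Delta|\le\rho<1$ on $\Gamma$. Then the same bound holds to the right of $\Gamma$, and*
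$$
C=\frac{F}{1-F\tilde P}
$$
*is a rational controller of order at most $\deg F+\deg\tilde P$. The loop is internally exponentially stable. Its centered command is $v=v_0-\varepsilon_F$, where*
$$
\varepsilon_F(t)=\frac1{2\pi i}\int_\Gamma\frac{F^2\Delta}{p(1+F\Delta)}\,e^{pt}\,dp,
\qquad \int_0^\infty\varepsilon_F\,dt=0. \tag{3}
$$

*Proof.* On $\operatorname{Re}p\ge-\gamma_2$ the function $F\Delta$ is analytic and tends to zero at infinity. The maximum principle gives the first claim.

The controller is a feedback connection of $F$ with the strictly proper $\tilde P$, which gives properness and the order bound. Let $d_F$ and $d_{\tilde P}$ be the reduced denominators. Neither vanishes in $\operatorname{Re}p>-1$; for the second, use $\tilde P=P-\Delta$. The characteristic function of the full loop is $A\,d_F\,d_{\tilde P}\,(1+F\Delta)$, so it has no zero in that half-plane. Passing to a minimal realization of $C$ only removes a polynomial factor. The system is retarded, and is therefore exponentially stable by the characteristic-root criterion [7].

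Finally, $p\hat w=C/(1+PC)=F/(1+F\Delta)$, so
$$
\hat v=\hat v_0-\frac{F^2\Delta}{p(1+F\Delta)}.
$$
The last term is analytic on $\operatorname{Re}p\ge-\gamma_2$, because the double zero of $\Delta$ at $-\gamma_1$ cancels the pole of $F^2$. It is $O(|p|^{-2})$ and vanishes at $0$. This proves (3). ∎

### 3.2 Removing the delay block

**Theorem 3 (Complete range of rational attainment).** *For every plant (1) and every $\alpha>0$, an internally exponentially stabilizing rational controller attains $\mathcal M_\alpha=Sm_\alpha$ if and only if*
$$
\boxed{\alpha>S-1.}
$$

*Proof.* The inequality is equivalent to $U<1$. It is necessary, as in [10], because (2) gives $U=\int v<J_v\le1$.

Suppose $U<1$. Choose $\gamma_1>1/(1-U)$, $\gamma_2=\gamma_1+1$ and $v_0=U\gamma_1e^{-\gamma_1t}$. Then $\int v_0=U$ and $J_{v_0}=U\gamma_1/(\gamma_1-1)<1$.

Let $G_0$ be the sum of the principal parts of $G$. The impulse response of $G$ is zero before time $\delta$ and equals that of $G_0$ afterwards. Thus $G-G_0=\hat k$ for a bounded real function $k$ supported in $[0,\delta]$.

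By Weierstrass' theorem, real combinations $\tilde k$ of the functions $e^{-(\gamma_2+1+j)t}$, $j\ge1$, approximate $k$ in $L^2(e^{2(\gamma_2+1)t}dt)$. Use the model with $\tilde G=G_0+\hat{\tilde k}$. By Cauchy–Schwarz and Plancherel, $\Delta$ can be made arbitrarily small in both $L^\infty(\Gamma)$ and $L^2(\Gamma)$.

Since $F$ is bounded on $\Gamma$ and $1/p\in L^2(\Gamma)$, Lemma 2 applies and gives $|\varepsilon_F(t)|\le\eta e^{-\gamma_2t}$ with $\eta$ as small as we wish. For small $\eta$, the command $v=v_0-\varepsilon_F$ satisfies (2). ∎

For $N\ge2$ equal lags and $\alpha=2N-1$, the range of rational attainment is therefore exactly $\delta<N$. The range obtained in [10, Theorem 19], with a controller of order $N$, was $\delta\le1/4$. The proof above does not control the order, which is our next subject.

## 4 The least order for long delays

### 4.1 A variational constant

For an integrable $g\ge0$ on $(0,\infty)$ define
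$$
\mathcal I(g)=\int_{\mathbb R}\log^+\frac{|F_g(ix)|}{|x|^N}\,dx,\qquad
I_N=\inf_g\mathcal I(g),\qquad \kappa_N=\frac{N I_N}{2\pi}. \tag{4}
$$

**Lemma 4 (Properties of the constant).**

(a) *For $c>0$ and integrable $g\ge0$, $\ \int\log^+\bigl(c^N|F_g(i\omega)|/|\omega|^N\bigr)\,d\omega\ge cI_N$.*

(b) *The infimum in (4) may be restricted to $g\in C_c^\infty(0,\infty)$.*

(c) *$N^2/(2\mathrm e)\le\kappa_N<N^2/\pi$.*

*Proof.* The function $g_c(t)=g(t/c)$ has $F_{g_c}(z)=F_g(cz)$. Hence the integral in (a) equals $c\,\mathcal I(g_c)$.

If $g_k\to g$ in $L^1$, then $\hat g_k\to\hat g$ uniformly on the imaginary axis. Since $\hat g(ix)\to0$ at infinity, the integrands in (4) vanish outside one bounded interval for all large $k$. On that interval they are dominated by $\log^+(c/|x|^N)$ for some $c$. Thus $\mathcal I(g_k)\to\mathcal I(g)$, which proves (b).

For $0\le g\in C_c^\infty(0,\infty)$ and $a>0$, the function $F_g(z)/(z+a)^N$ is bounded and analytic in the right half-plane. Also $F_g(s)\ge1$ for $s>0$. Poisson's inequality at $s$ gives $-N\log(s+a)\le\mathcal I(g)/(\pi s)$. Letting $a\downarrow0$ and taking $s=1/\mathrm e$ yields $I_N\ge\pi N/\mathrm e$.

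On the other hand, $\mathcal I(0)=2N$. As $\epsilon\downarrow0$, dominated convergence gives
$$
\mathcal I(\epsilon g)=2N+\epsilon\int_0^\infty g(t)\int_{-1}^1x\sin(xt)\,dx\,dt+o(\epsilon).
$$
The inner integral equals $-1/\pi$ at $t=2\pi$. Choosing $g$ supported near $2\pi$ shows that $I_N<2N$. ∎

### 4.2 The asymptotic formula

For $\alpha>S-1$, let $n_*(\delta,\alpha)$ be the least order of an internally exponentially stabilizing rational controller that attains $Sm_\alpha$. It is finite by Theorem 3.

**Theorem 5 (Least order of an attaining controller).** *Fix the lags in (1) and let $\delta\to\infty$.*

(i) *Every rational controller whose step response has $e,v\ge0$ has order at least*
$$\Bigl(\kappa_N-O\bigl(\tfrac{\log\delta}{\delta}\bigr)\Bigr)\Omega .$$
*In particular, this bounds $n_*(\delta,\alpha)$ from below for every $\alpha>S-1$.*

(ii) *Suppose $\alpha=\alpha(\delta)$ satisfies $0<U<1$ and $\log\min\{U,1-U\}=o(\delta)$. Then*
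$$
\boxed{n_*(\delta,\alpha)\sim\kappa_N\left(\frac{e^\delta}{\sigma_1\cdots\sigma_N}\right)^{1/N}.} \tag{5}
$$

The hypothesis in (ii) covers every fixed $U\in(0,1)$, as well as the weights $\alpha=S$ and $\alpha=S^2$. Section 5 proves (i), and Section 6 proves the upper bound in (ii).

**Corollary 6 (Largest delay at a given order).** *Fix the lags. Let $\bar\delta(n)$ be the supremum of the delays for which $n_*(\delta,\alpha)\le n$ for some $\alpha$. Then, as $n\to\infty$,*
$$
\bar\delta(n)=N\log\frac n{\kappa_N}+\sum_j\log\sigma_j+o(1).
$$

*Proof.* Part (i) of Theorem 5 gives the upper bound. Part (ii) with $U=1/2$ gives the lower bound. ∎

## 5 The lower bound: a sensitivity integral on a shifted line

Let $C$ have order $n$ and produce $e,v\ge0$. Put $L=PC$ and $T=L/(1+L)=PF_v$. By Proposition 1(b), $|\hat v|\le1$ on $\operatorname{Re}p\ge-1$, and $T$ is the transform of the probability density $y'$. Hence $T$ is analytic in $\operatorname{Re}p>-1$, with
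$$
|T(p)|\le(1+|p|)\,|P(p)|\quad(\operatorname{Re}p>-1),\qquad |T(i\omega)|\le1. \tag{6}
$$
Since $(1+L)(1-T)=1$, the function $1+L$ has no zero in that half-plane.

Choose $\gamma\in[1-2\delta^{-2},1-\delta^{-2}]$ so that $C$ has no zero or pole on $\operatorname{Re}p=-\gamma$. The rational function $K=e^{\gamma\delta}C/A$ satisfies
$$L(-\gamma+i\omega)=e^{-i\delta\omega}K(-\gamma+i\omega).$$
On this line define
$$
\psi=\log^+|L|-\log|1+L|=\log\max\{|T|,|1-T|\},\qquad X=\lim_{R\to\infty}\int_{-R}^R\psi\,d\omega .
$$
We bound $X$ below by using the sign of $v$, and above by using the order.

### 5.1 The gain forced by the command sign

Let $p_k$ be the poles of $C$ in $\operatorname{Re}p>-\gamma$, with multiplicity, and put
$$
B(p)=\prod_k\frac{p-p_k}{p+2\gamma+\bar p_k},\qquad d=\sum_k(\gamma+\operatorname{Re}p_k).
$$
Then $|B|=1$ on the line, and $(1+L)B$ is analytic and zero-free on and to the right of it. For this fixed controller its logarithm is $L-2d/p+O(|p|^{-2})$ at infinity. Close the contour by a right semicircle. The term $L$ contributes nothing on the arc in the limit, by Jordan's lemma. We obtain Bode's integral
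$$
\lim_{R\to\infty}\int_{-R}^R\log|1+L(-\gamma+i\omega)|\,d\omega=-2\pi d. \tag{7}
$$

The function $KB$ is bounded and analytic in $\operatorname{Re}p>-\gamma$. Therefore $\log^+|KB|$ is at most the Poisson integral of its boundary values $\log^+|L|$. Also
$$
\int\log\frac1{|B(i\omega)|}\,d\omega=\pi\sum_k\bigl(2\gamma+\operatorname{Re}p_k-|\operatorname{Re}p_k|\bigr)\le2\pi d .
$$
Integrating $\log^+|K|\le\log^+|KB|+\log(1/|B|)$ over the imaginary axis and using (7) gives
$$
\int\log^+|K(i\omega)|\,d\omega\le X. \tag{8}
$$

Put $c=(1-1/\delta)e^{\gamma\delta}$. On the imaginary axis,
$$
\log^+(c|T|)\le\frac{\gamma\delta}{\gamma\delta-\log\delta}\,\log^+|K|. \tag{9}
$$
Indeed, $c|T|\le|K|$ where $|L|\le1/\delta$. Elsewhere $\log|K|\ge\gamma\delta-\log\delta$, while $\log^+(c|T|)\le\gamma\delta$ by (6).

Now $|T(i\omega)|=|F_v(i\omega)/A(i\omega)|$. The nonnegative function $\log\bigl(|A(i\omega)|/\prod_j|\sigma_j\omega|\bigr)$ has integral $\pi\sum_j1/\sigma_j$. Lemma 4(a), applied to $v$, therefore gives
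$$
\int\log^+(c|T(i\omega)|)\,d\omega\ge\Bigl(\frac c{\prod_j\sigma_j}\Bigr)^{1/N}I_N-\pi\sum_j\frac1{\sigma_j}.
$$
Together with (8) and (9), this yields
$$
X\ge\Bigl(1-O\bigl(\tfrac{\log\delta}\delta\bigr)\Bigr)I_N\Omega. \tag{10}
$$

### 5.2 The gain permitted by the order

On the shifted line, $-\log2\le\psi\le\log(1+|T|)$ and $|A|\ge\delta^{-2N}$. Put $\omega_0=\Omega/\delta^2$. For $|\omega|\le\omega_0$, (6) gives $\psi=O(\delta)$, so this interval contributes $O(\Omega/\delta)$ to $X$. For $|\omega|\ge\omega_0$, it gives $|T|\lesssim\Omega^N\omega_0^{1-N}$, and hence
$$
|\psi|\le\Psi,\qquad \Psi=\frac\delta N+O(\log\delta).
$$

Let $\phi=\arg K-\delta\omega$ be a continuous argument of $L$ on the line. Put $\varrho=\min\{|K|,1/|K|\}$ and $\zeta=\varrho e^{i\phi}$. Then $\zeta$ is piecewise smooth, $\zeta\ne-1$, and $\psi=-\log|1+\zeta|$.

The function $K$ has at most $2n+N$ finite zeros and poles, so $\arg K$ has total variation at most $\pi(2n+N)$. Moreover, $|K|^2$ is a nonconstant rational function of $\omega$ of degree at most $2(n+N)$. Thus $\varrho$ takes each value in $(0,1]$ at most $4(n+N)$ times, and its total variation is at most $4(n+N)$.

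The dilogarithm is bounded on the closed unit disc and satisfies $d\,\mathrm{Li}_2(-\zeta)=-\log(1+\zeta)\,d\zeta/\zeta$. Taking imaginary parts gives
$$
\psi\,d\phi=d\operatorname{Im}\mathrm{Li}_2(-\zeta)+\arg(1+\zeta)\,\frac{d\varrho}\varrho,\qquad |\arg(1+\zeta)|\le\arcsin\varrho\le\frac\pi2\varrho .
$$
So the integral of $\psi\,d\phi$ over any frequency interval is $O(n+1)$. Since $\delta\,d\omega=d\arg K-d\phi$,
$$
\delta\int_{\omega_0\le|\omega|\le R}\psi\,d\omega\le\pi(2n+N)\Psi+O(n+1)
$$
uniformly in $R$. Consequently
$$
X\le\frac{2\pi n}N\Bigl(1+O\bigl(\tfrac{\log\delta}\delta\bigr)\Bigr)+O(\Omega/\delta).
$$
Comparison with (10) proves Theorem 5(i). ∎

## 6 A construction with the same leading term

### 6.1 Concentrating the gain on a thin set of frequencies

The first lemma replaces the logarithmic gain in (4) by narrow pulses of height about $M$ with the same total area. It keeps the time function nonnegative.

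**Lemma 7 (Concentration).** *Fix $0\le g\in C_c^\infty(0,\infty)$. There is a constant $c\ge1$ such that, for all large $M$, one can find a smooth $g_M\ge0$ and a symmetric set $E_M\supset[-M^{-2},M^{-2}]$ with the following properties as $M\to\infty$.*

(a) *$E_M$ is a union of $O(M^6)$ intervals in $[-c,c]$, and $|E_M|\le(\mathcal I(g)+o(1))/M$.*

(b) *$|F_{g_M}(ix)|\le(1+o(1))\min\{|x|^N,c\}$ uniformly for $x\notin E_M$.*

(c) *$|g_M^{(j)}(t)|\le M^ce^Me^{-t/M^c}$ for $t\ge0$ and $0\le j\le9$.*

*Proof.* The function $f=F_g=1+\widehat{g'}$ and its derivative are bounded on $\operatorname{Re}z\ge-1$. Put
$$
\phi_M(x)=\log^+\frac{|f(ix)|}{\max\{|x|,M^{-2}\}^N}.
$$
This function is even, is supported in a fixed interval, is $O(\log M)$, and has integral at most $\mathcal I(g)$. Where it is positive, $|f(ix)|>|x|^N$. Since $f(0)=1$, it follows that $|f|$ is bounded below there, independently of $M$. Hence $\phi_M$ has Lipschitz constant $O(M^2)$.

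*The pulses.* In each cell $[jM^{-6},(j+1)M^{-6}]$ place a centered interval whose length is $M^{-1}$ times the integral of $\phi_M$ over the cell. Omit intervals of length zero, and let $D$ be the union. Let $E_M$ be the $M^{-8}$-neighborhood of $D$ together with $[-M^{-2},M^{-2}]$. Then (a) holds.

Choose real even Schwartz functions $k$ and $k^+$ of integral one. The Fourier transform of $k$ is to equal one on $[-1,1]$. The function $k^+$ is to be nonnegative, with Fourier transform supported in $[-1,1]$. Set $k_M(x)=M^4k(M^4x)$, $k_M^+(x)=M^{10}k^+(M^{10}x)$ and
$$
\mu=(M\mathbf 1_D)*k_M^+,\qquad u=\mu-\mu*k_M .
$$
Then $0\le\mu\le M$, and $\mu=o(1)$ outside $E_M$.

The primitive of $M\mathbf 1_D-\phi_M$ vanishes at the cell endpoints and is $O(M^{-6}\log M)$. Integration by parts gives $(M\mathbf 1_D-\phi_M)*k_M=O(M^{-2}\log M)$. The Lipschitz bound then gives $\mu*k_M=\phi_M+o(1)$ uniformly. Therefore
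$$
u\le M+o(1)\ \text{ on }\mathbb R,\qquad u\le-\phi_M+o(1)\ \text{ outside }E_M. \tag{11}
$$

*A delayed multiplier.* For $t>0$ let $\ell(t)=\pi^{-1}\int u(x)\cos(xt)\,dx$. By the choice of kernels, $\ell$ is smooth and supported in $[M^4,M^{10}]$. Each of its derivatives is bounded independently of $M$, because $M\mathbf 1_D$ has bounded mass and support. Fourier inversion shows that $H=\hat\ell$ satisfies $\operatorname{Re}H(ix)=u(x)$.

Put $r=M^{-2N-21}$. On $\operatorname{Re}z\ge-r$ we have $|H|\lesssim M^{10}(1+|z|)^{-11}$ and $|H'|\lesssim M^{20}$. By (11), $\operatorname{Re}H\le M+1$ on the line $\operatorname{Re}z=-r/2$, so $|e^H-1|\le e^{M+1}|H|$ there. Define $q$ by
$$
\hat q(z)=\frac{f(z)\,(e^{H(z)}-1)}{z+r}.
$$
Expanding the exponential shows that $q(t)=0$ for $t\le M^4$. Inversion on $\operatorname{Re}z=-r/2$ gives
$$
|q^{(j)}(t)|\le Qe^{-rt/2}\quad(0\le j\le9),\qquad Q=M^{2N+32}e^M .
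$$

*Restoring the sign.* Because $q$ starts late, it can be dominated by a function of very small bandwidth. Define $\beta\ge0$ by
$$
\hat\beta(z)=\frac{2Q}{z+r/2}\,(1+\mathrm e^2M^2z)^{-\lceil M\rceil}.
$$
The last factor is the transform of a gamma density with mean $O(M^3)$, at least half of whose mass lies in $[0,M^4]$. Hence $\beta(t)\ge Qe^{-rt/2}$ for $t\ge M^4$, and
$$g_M=g+q+\beta\ge0.$$
On $\operatorname{Re}z=-r/4$ the gamma factor is $O((1+|z|)^{-11})$. Inversion on that line gives $|\beta^{(j)}(t)|\lesssim Qr^{-1}e^{-rt/4}$ for $j\le9$. This proves (c) for a sufficiently large $c$.

Finally,
$$
F_{g_M}=fe^H-\frac r{z+r}\,f\,(e^H-1)+z\hat\beta .
$$
Let $z=ix$ with $x\notin E_M$, so that $|x|\ge M^{-2}$. By (11), the first term has modulus at most $(1+o(1))\min\{|f|,|x|^N\}$, and the second is $O(rM^2)$. The third has modulus at most $2Qe^{-2M}$. The last two bounds are $o(M^{-2N})$, which proves (b). ∎

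### 6.2 Modeling the delay on a prescribed set

From now on take $\gamma_1=1+\delta^{-2}$ and $\gamma_2=1+2\delta^{-2}$ in Section 3.1.

**Lemma 8 (A model on selected bands).** *Fix $0<\eta<1$. Let $E=E(\delta)$ be a symmetric union of $\delta^{O(1)}$ intervals with $[-\delta,\delta]\subset E\subset[-e^{2\delta},e^{2\delta}]$. For large $\delta$ there is a model with*
$$
\deg\tilde P\le(1+\eta)\frac{\delta|E|}{2\pi}+\delta^{O(1)} \tag{12}
$$
*such that, uniformly for $-2\le\operatorname{Re}p\le4$,*
$$
|\Delta(p)|\le\frac{e^{-10\delta}}{1+|p|}+
\begin{cases}0,&\operatorname{Im}p\in E,\\ (1+o(1))\,|P(p)|,&\operatorname{Im}p\notin E.\end{cases} \tag{13}
$$

*Proof.* Let $E'$ and $E''$ be the neighborhoods of $E$ of radii $\delta^2$ and $2\delta^2$. Define the entire cutoff
$$
\chi(p)=\frac1{\sqrt{2\pi}\,\delta}\int_{E'}\exp\frac{(p-i\tau)^2}{2\delta^2}\,d\tau .
$$
The same integral over $\mathbb R$ equals one. On each fixed vertical strip we therefore have $|\chi|,|1-\chi|\le1+o(1)$, and
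$$
|1-\chi(p)|\lesssim e^{-\delta^2/2}\ \ (\operatorname{Im}p\in E),\qquad
|\chi(p)|\lesssim\exp\Bigl(-\frac{\operatorname{dist}(\operatorname{Im}p,E')^2}{2\delta^2}\Bigr). \tag{14}
$$
The integral of $|\chi|$ along a fixed vertical line is $O(e^{2\delta})$.

Fix $R_0\ge4$ so that the poles of $G$ lie in $|p|\le R_0-1$. Then $|G(p)|\lesssim e^{-\delta\operatorname{Re}p}/|p|$ for $|p|\ge R_0$. Write $\operatorname{pp}$ for the sum of the principal parts inside $|p|<R_0$. Put
$$
s=2R_0+14,\qquad R=\frac{s+14}\eta,\qquad \delta'=(1+\eta)\delta,\qquad
Y(p)=\frac{\chi(p)G(p)}{1-e^{-\delta'(p+s)}} .
$$
Outside the disc, the only possible poles of $Y$ are $p_k=-s+2\pi ik/\delta'$, with residues $r_k=\chi(p_k)G(p_k)/\delta'$. Define
$$
\tilde G=\operatorname{pp}G+\sum_{\operatorname{Im}p_k\in E''}\frac{r_k}{p-p_k}.
$$
This function is real because $E$ is symmetric, and $G-\tilde G$ is analytic in $\operatorname{Re}p>-s$. So $\tilde P=\Xi\tilde G$ is a model. Counting the retained poles gives (12).

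Let $|\operatorname{Re}p|\le R_0+1$ and $|p|\ge R_0+1$. Apply the residue theorem to $Y(\zeta)/(\zeta-p)$ in the strip $\Sigma=\{-s-R<\operatorname{Re}\zeta<R\}$. Close the contour by horizontal segments midway between the $p_k$, whose contributions tend to zero by (14). The result is
$$
G-\tilde G=(1-\chi)G+(\chi G-Y)+\operatorname{pp}(Y-G)
+\sum_{\operatorname{Im}p_k\notin E''}\frac{r_k}{p-p_k}
+\frac1{2\pi i}\int_{\partial\Sigma}\frac{Y(\zeta)}{\zeta-p}\,d\zeta .
$$
Each of the last four terms is $O(e^{-12\delta}/|p|)$, as follows. We use $|\zeta|\,|\zeta-p|\ge|p|/2$ whenever both factors are at least one.

- The definition of $Y$ gives $|\chi G-Y|\lesssim e^{\delta(R_0+1)}e^{-\delta(s-R_0-1)}/|p|$.
- The same estimate and (14) give $Y-G=O(e^{-12\delta})$ on $|\zeta|=R_0$. Cauchy's formula on this circle bounds $\operatorname{pp}(Y-G)$.
- By (14), the omitted poles contribute at most $e^{-\delta^2/2+O(\delta)}/|p|$.
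- On both lines of $\partial\Sigma$, $|Y(\zeta)|\lesssim e^{-14\delta}|\chi(\zeta)|/|\zeta|$. On the right this follows from $R\ge14$, and on the left from $\delta(s+R)-\delta'R=-14\delta$.

If $\operatorname{Im}p\in E$, then $(1-\chi)G$ obeys the same bound by (14). This applies on the circle $|p|=R_0+1$, so $G-\tilde G=O(e^{-12\delta})$ inside it by the maximum principle. Multiplying by $\Xi$, which is bounded on $\operatorname{Re}p\ge-2$, proves (13). ∎

### 6.3 Keeping the actual command above equilibrium

*Proof of Theorem 5(ii).* Fix $0\le g\in C_c^\infty(0,\infty)$ and $0<\eta<1/10$. Put
$$
M=(1-\eta)\log\Omega,\quad \Lambda=(1+\eta)\Omega,\quad b=\Omega^{-1/10},\quad h=\Omega^{-1/2},\quad\theta=\min\{U,1-U\}.
$$
Write $a_1\preceq a_2$ for $a_1\le\Omega^{o(1)}a_2$, uniformly in time and frequency. Fixed powers of $\delta$, $M$ and $1/\theta$ are $\preceq1$. Note also that $\Omega\lesssim e^\delta$.

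Take $g_M,E_M$ from Lemma 7, and the model of Lemma 8 for $E=\Lambda E_M$. Let $\Gamma_0$ be the part of $\Gamma$ with $\operatorname{Im}p\in E$, and let $\Gamma_1$ be the rest. On $\Gamma_1$, with $x=\operatorname{Im}p/\Lambda$, we have $|x|\ge M^{-2}$ and
$$
|P(p)|\le(1+o(1))(1+\eta)^{-N}|x|^{-N}. \tag{15}
$$
Hence (13) gives
$$
|\Delta|\lesssim\frac{\Omega^{-10}}{|p|}\ \text{ on }\Gamma_0,\qquad
|\Delta|\preceq\frac\Omega{|p|}\ \text{ and }\ |p|\ge\frac{\Omega}{M^2}\ \text{ on }\Gamma_1. \tag{16}
$$

*Step 1: a fast target that gives small gain.* Apply Lemma 9 of the appendix to $g_M$, with $c_0=M^ce^M$, $\nu=1$, $a=M^{-c}$ and $m=\lceil\Omega^{1/2}\rceil$. The resulting exponential sum $\tilde g_M$ approximates $g_M$ and its first derivative with error $\preceq\Omega^{-3}e^{-at/2}$. Define the target
$$
v_1(t)=\tilde g_M(\Lambda t)+be^{-\gamma_1t},\qquad
F_1(p)=F_{v_1}(p)=F_{\tilde g_M}(p/\Lambda)+\frac{bp}{p+\gamma_1}.
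$$
Since $g_M\ge0$ and $e^M=\Omega^{1-\eta}$, Lemma 7(c) gives
$$
v_1\ge(1-o(1))\,be^{-\gamma_1t},\qquad \int_0^\infty e^t|v_1|\,dt\preceq\Omega^{-\eta}. \tag{17}
$$

On $\operatorname{Re}z\ge-a/4$, the identity $F_g=1+g(0)+\widehat{g'}$, applied to $g_M$ and $\tilde g_M$, gives
$$|F_{\tilde g_M}-F_{g_M}|\preceq\Omega^{-3},\qquad |F_{g_M}|+|F_{g_M}'|\preceq\Omega^{1-\eta}.$$
Therefore $|F_1|\preceq\Omega^{1-\eta}$ on $\Gamma$ and on $\operatorname{Re}p=4$. On $\Gamma_1$ the points $p/\Lambda$ and $ix$ are at distance $O(1/\Omega)$, so $|F_1(p)-F_{g_M}(ix)|\preceq\Omega^{-\eta}$. Lemma 7(b), (13) and (15) now give
$$
|F_1|\lesssim1\ \text{ on }\Gamma_1,\qquad |F_1\Delta|\le(1+\eta)^{-N}+o(1)\ \text{ on }\Gamma. \tag{18}
$$
Thus Lemma 2 applies to $v_1$.

*Step 2: the command error is large only on a few short intervals.* Put $u(t)=e^{\gamma_2t}\varepsilon_{F_1}(t)$. By (3), (16) and (18), its Fourier transform has modulus $\preceq\Omega/|p|^2$ on $\Gamma_1$ and $\lesssim\Omega^{-8}/|p|^2$ on $\Gamma_0$. Hence
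$$
\|u\|_\infty\preceq1,\qquad\|u\|_2^2\preceq\Omega^{-1},\qquad\|u'\|_2^2\preceq\Omega .
$$
On an interval of length $h$ we have $\max u^2\le h^{-1}\int u^2+2\int|uu'|$. Summing over the cells $[jh,(j+1)h]$, $j\ge0$, gives
$$
\sum_j\max_{[jh,(j+1)h]}u^2\le h^{-1}\|u\|_2^2+2\|u\|_2\|u'\|_2\preceq1 .
$$

Call a cell *bad* if it contains a time at which $|\varepsilon_{F_1}(t)|>\frac12be^{-\gamma_1t}$. At such a time $|u(t)|>\frac12be^{t/\delta^2}$. The number of bad cells is therefore $\preceq b^{-2}$. Since $\|u\|_\infty\preceq1$, no bad cell meets $[\delta^4,\infty)$.

No bad cell meets $[0,1]$ either. To see this, move the line in (3) to $\operatorname{Re}p=4$, where $|\Delta|\lesssim\Omega^{-4}/|p|$ by (13). This gives $|\varepsilon_{F_1}(t)|\lesssim\Omega^{-2}$ for $0\le t\le2$.

*Step 3: covering the bad cells.* Fix $0\le\varphi\in C_c^\infty(-1,2)$ with $\varphi=1$ on $[0,1]$, and put
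$$
\xi(t)=\|u\|_\infty\sum_{j\text{ bad}}\varphi(t/h-j).
$$
Then $\xi\in C_c^\infty(0,2\delta^4)$, and for $0\le j\le9$,
$$
|\varepsilon_{F_1}|\le\tfrac12be^{-\gamma_1t}+e^{-\gamma_2t}\xi,\qquad
\|\xi^{(j)}\|_\infty\preceq h^{-j},\qquad\|\xi^{(j)}\|_1\preceq b^{-2}h^{1-j}. \tag{19}
$$
Apply Lemma 9 with $c_0\preceq1$, $\nu=1/h$, $a=\delta^{-4}$ and $m=\lceil\Omega^{3/4}\rceil$. The resulting sum $\tilde\xi$ approximates $\xi$ and its first derivative with error $\preceq\Omega^{-3/2}e^{-t/(2\delta^4)}$.

Let $v_2=e^{-\gamma_2t}\tilde\xi$. The poles of $\hat v_2$ lie to the left of $\Gamma$. At $p=-\gamma_2+i\omega$ we have $p\hat v_2(p)=p\hat\xi(i\omega)+O(\Omega^{-1})$. Using $|\omega|^j|\hat\xi(i\omega)|\le\|\xi^{(j)}\|_1$ for $j=0,1,2$, we obtain
$$
|p\hat v_2|\preceq\Omega^{1/5}\ \text{ on }\Gamma,\qquad
|p\hat v_2|\preceq\Omega^{-3/10}\ \text{ on }\Gamma_1,\qquad
\int_0^\infty e^t|v_2|\,dt\preceq\Omega^{-3/10}. \tag{20}
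$$

*Step 4: setting the area.* Put $\lambda=8/\theta$ and take as the final target
$$
v_0=v_1+v_2+U'\lambda^2te^{-\lambda t},\qquad F_0=F_{v_0},
$$
with $U'$ chosen so that $\int v_0=U$. By (17) and (20), $U'=U+o(\theta)>0$. The last term contributes $O(\lambda^2/|p|)$ to $F_0$ on $\Gamma$. Thus $|F_0|\le\Omega$ on $\Gamma$, and $|F_0-F_1|\preceq\Omega^{-3/10}$ on $\Gamma_1$.

It follows that (18) also holds for $F_0$. Lemma 2 gives an internally stabilizing controller with $v=v_0-\varepsilon_{F_0}$ and $\int v=U$.

On $\Gamma_1$, the derivative of $F\mapsto F^2/(1+F\Delta)$ is bounded on the segment from $F_1$ to $F_0$, by (18). The two transforms in (3) therefore differ by $\preceq\Omega^{7/10}/|p|^2$ there. On $\Gamma_0$ each is $O(\Omega^{-8}/|p|^2)$. Integration gives
$$
|\varepsilon_{F_0}-\varepsilon_{F_1}|\preceq\Omega^{-3/10}e^{-\gamma_2t},
$$
which is $o(b)\,e^{-\gamma_1t}$. Combining this with (17), (19) and the error bound for $\tilde\xi$, we find
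$$
v\ge(1-o(1))\,be^{-\gamma_1t}+e^{-\gamma_2t}\xi-|\varepsilon_{F_1}|\ge\bigl(\tfrac12-o(1)\bigr)be^{-\gamma_1t}>0 .
$$
The same estimates show that $v_1$, $v_2$ and $\varepsilon_{F_0}$ contribute $o(\theta)$ to $J_v$. Hence
$$
J_v\le\frac{U'}{(1-1/\lambda)^2}+o(\theta)\le\frac{1-\theta}{1-\theta/4}+o(\theta)<1 .
$$
All three conditions in (2) hold, so the controller attains the bound.

*Step 5: the order.* We have $\deg F_0=O(\Omega^{3/4})$ and $\delta/\log\Omega\to N$. By (12) and Lemma 7(a),
$$
\limsup_{\delta\to\infty}\frac{n_*(\delta,\alpha)}\Omega\le\frac{(1+\eta)^2}{1-\eta}\cdot\frac{N\,\mathcal I(g)}{2\pi}.
$$
Let $\eta\downarrow0$ and take the infimum over $g$, using Lemma 4(b). The right side becomes $\kappa_N$. With part (i), this proves (5). ∎

## 7 Interpretation and scope

Theorems 3 and 5 separate feasibility from complexity. An internal delay block does not enlarge the set of attainable weights and delays, but for long delays it replaces exponentially many states. To leading order, that number does not depend on the weight within the range of Theorem 5(ii). It depends on the lags only through their number and their product.

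The lower bound does not use the value of the criterion. It applies to every rational error-feedback loop that avoids overshoot while keeping the command at or above its final value. It says nothing about approximate attainment, or about monotone responses whose command dips below equilibrium.

The error-feedback structure is also essential. With a separate reference input, the first-order filter of [10, Theorem 21] generates an attaining command in open loop.

The construction is nominal. It is not shown to respect an amplitude cap or to retain the signal signs under parameter error. The constant $\kappa_N$ is characterized by (4) and located within a factor $2\mathrm e/\pi<1.74$, but we have no closed form for it. The least order at a given finite delay, and the optimum when $\alpha\le S-1$, are not determined here.

## 8 Conclusion

For a positive cascade with pure delay, rational error feedback attains the universal MIACE bound exactly when $\alpha>S-1$. For fixed lags, with the optimal command area a subexponential distance from $0$ and $1$, the least attaining order is asymptotic to $\kappa_N(e^\delta/\prod_j\sigma_j)^{1/N}$. Consequently, even with a free choice of weight, the largest delay that $n$ controller states can handle exactly is $N\log n+O(1)$ as $n\to\infty$.

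## Appendix A. Approximation by exponential sums

We use Jackson's theorem [2] in the following form. If $\Phi\in C^8[0,1]$ and $m\ge10$, some polynomial of degree less than $m$ approximates $\Phi$ uniformly within an absolute constant times $m^{-8}\|\Phi^{(8)}\|_\infty$.

**Lemma 9.** *Let $\phi\in C^9[0,\infty)$ be real, with $|\phi^{(j)}(t)|\le c_0\nu^je^{-at}$ for $0\le j\le9$, where $\nu\ge a>0$. For every integer $m\ge10$ there is a real combination $\tilde\phi$ of at most $m$ exponentials $e^{-\lambda t}$, each with $\lambda>a/2$, such that*
$$
|\phi-\tilde\phi|+a^{-1}|\phi'-\tilde\phi'|\lesssim c_0(\nu/a)^9m^{-8}e^{-at/2}.
$$
*The implied constant is absolute.*

*Proof.* Put $x=e^{-at/20}$ and $\Phi(x)=e^{at/2}\phi(t)$. The chain rule gives $|\Phi^{(j)}(x)|\lesssim c_0(\nu/a)^jx^{10-j}$ for $j\le9$. Thus $\Phi$ extends to $C^9[0,1]$ with $\Phi(0)=0$.

Apply Jackson's theorem to $\Phi'$ and integrate from zero. This gives a polynomial $\Pi$ of degree at most $m$ with $\Pi(0)=0$ and
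$$\|\Phi-\Pi\|_\infty+\|\Phi'-\Pi'\|_\infty\lesssim c_0(\nu/a)^9m^{-8}.$$
Take $\tilde\phi(t)=e^{-at/2}\Pi(e^{-at/20})$. ∎
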